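# Minimax Uniform Rates for Derivatives of Sparsely Observed Random Functions under Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predicting the derivative of a trajectory from a few noisy measurements requires derivatives of the mean and covariance functions, which must be learned from a sample of curves. We determine the minimax rates, in the supremum norm, for these derivatives, for the derivatives of a fixed eigenfunction with a separated eigenvalue, and for the best linear predictor of the derivative of a subject with a fixed number of measurements. The sample consists of $n$ curves, each measured at $m\ge2$ independent times. The design density is bounded above and below, and fourth moment conditions replace normality. The mean has Hölder smoothness $\alpha$. The covariance has smoothness $\alpha$ in one argument jointly with $\beta\le\alpha$ in the other, and the order $\nu$ of the derivative satisfies $2\nu<\alpha+\beta$. Upper and lower bounds match for all $m$, including logarithmic factors, and the estimators need only bounds on the smoothness. For bounded $m$, the predictor can be estimated at the rate of univariate regression if and only if $(2\nu+1)(2\beta+1)>2\alpha+1$. At equality, an additional power of $\log n$ is unavoidable. Derivatives of eigenfunctions attain the univariate rate on both sides of this threshold.

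KEY WORDS: Adaptation, Eigenfunction, Functional Data Analysis, Lower Bound, Sparse Grid.

## 1. INTRODUCTION

We ask how accurately the derivatives of sparsely observed random trajectories can be recovered, uniformly over time. A few measurements do not determine the derivative of a curve. Liu and Müller (2009), extending Yao et al. (2005), therefore targeted its conditional expectation given these measurements. This depends on the derivative $\mu'$ of the mean and on a partial derivative $G^{(1,0)}$ of the covariance, or equivalently on the derivatives $\phi_k'$ of the eigenfunctions.

Assuming five derivatives of the underlying densities, Liu and Müller obtained uniform bounds for $\mu'$, $G^{(1,0)}$ and $\phi_k'$. With the best admissible bandwidths, these have orders $n^{-1/3}$, $n^{-2/7}$ and $n^{-1/4}$. They deduced that, for Gaussian data, the predicted derivative is pointwise consistent when first the sample size and then the number of components tend to infinity. No rate was given for this last step.

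Müller and Yao (2010) developed this approach for empirical dynamics. Dai et al. (2018) gave uniform upper bounds for principal components of the derivative process and for predictions based on a fixed number of components. For undifferentiated targets, uniform rates from sparse to dense designs are due to Li and Hsing (2010), Zhang and Wang (2016) and Zhou et al. (2025). These papers treat the covariance as a bivariate smoothing problem. Yan and Yao (2026) show that the bivariate rate is minimax in $L^2$ over general smoothness classes, although eigenfunctions attain a univariate rate (Hall et al. 2006). For curves observed on a common grid, optimality in the supremum norm is studied by Berger and Holzmann (2024, 2025) and Holzmann and Wilk (2026).

When the trajectories are smooth, the covariance is smooth in both arguments jointly. Cai and Yuan (2010) used this to obtain a univariate rate in $L^2$, up to a logarithm. Belhakem (2026) obtained such a rate for mean square Hölder exponents at most one, by retaining only some products of Haar functions. These two papers are the closest to ours in method. Their results concern the $L^2$ error of the undifferentiated covariance.

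We consider a scale of classes that connects ordinary bivariate smoothness with the joint smoothness inherited from smooth trajectories. Under the assumptions of section 3, we find the exact minimax order of the uniform error for each of the quantities treated by Liu and Müller, at every sampling frequency. In particular, their iterated limit is replaced by an optimal rate. It holds simultaneously over time and over all records of a given length that a subject may have. Partial joint smoothness suffices for a univariate rate, and we determine exactly how much is needed.

Several ingredients are borrowed. Selecting products of resolution levels goes back to Smolyak (1963); see Neumann (2000) for its use in statistics. Griebel and Knapek (2000) adapted such selections to mixtures of ordinary and joint smoothness and to norms involving derivatives. Our selection rule is that of Goldenshluger and Lepski (2011), and clipped means are a standard device for heavy tails (Bubeck et al. 2013). The rate for the mean has the classical form of Stone (1982), with an added term $n^{-1/2}$. We include it because the other results need it.

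Section 2 describes the model and the estimators, and section 3 states the theorems. Special cases and comparisons are in section 4, followed by a discussion in section 5. The appendix contains the details of the algorithm and all proofs.

## 2. MULTILEVEL ESTIMATION OF DERIVATIVES

### 2.1 Sampling Model and Smoothness

Let $X_1,\dots,X_n$ be independent copies of a measurable process $X$ on $[0,1]$, with mean $\mu$ and covariance $G$. Let $\lambda_1\ge\lambda_2\ge\dots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $G$ in $L^2[0,1]$. We observe the times $T_{ij}$ and
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}$$
where $m\ge2$ may depend on $n$ and the errors have variance $\sigma^2$. Write $G^{(\nu,\nu')}=\partial_t^\nu\partial_s^{\nu'}G(t,s)$ and $R=G+\mu\otimes\mu$.

For $a>0$, put $a^-=\lceil a\rceil-1$. Let $\mathcal L_a$ consist of the functionals
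$$g\mapsto g^{(j)}(t),\quad 0\le j\le a^-,\qquad\text{and}\qquad g\mapsto\frac{g^{(a^-)}(t)-g^{(a^-)}(t')}{|t-t'|^{a-a^-}},\quad t\ne t'.$$
For $a=0$, put $a^-=0$ and let $\mathcal L_0$ consist of the point evaluations. Define
$$\|g\|_a=\sup_{\ell\in\mathcal L_a}|\ell g|,\qquad \|G\|_{\alpha,\beta}=\sup_{\ell\in\mathcal L_\alpha,\ \ell'\in\mathcal L_\beta}|(\ell\otimes\ell')G|,$$
where all derivatives that occur are required to exist and be continuous. We write $\|\cdot\|_\infty$ for the supremum norm.

A covariance with Hölder smoothness $\alpha$ on the square has $\|G\|_{\alpha,0}<\infty$. At the other end of the scale, $\|G\|_{\alpha,\alpha}\le E\|X\|_\alpha^2$ by the Cauchy–Schwarz inequality.

### 2.2 Estimating Derivatives of the Model Components

Split the subjects into three groups of size $\lfloor n/3\rfloor$. A *level* is a number $p\in\{1,2,4,\dots\}$. Fix an integer $r$, and let $V_p$ consist of the functions that are polynomials of degree less than $r$ on each of $p$ equal cells of $[0,1]$. Such functions are differentiated cell by cell. Let $\boldsymbol\pi_p$ be the vector of cellwise Legendre polynomials, which form an orthonormal basis of $V_p$.

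Average $\boldsymbol\pi_p(T_{ij})\boldsymbol\pi_p(T_{ij})^T$ over all times in the first group. Raise any eigenvalue below $1/L$ to $1/L$, where $L$ is the constant in section 3, and call the result $\hat{\boldsymbol\Gamma}_p$. For a subject outside the first group, put $m'=\lfloor m/2\rfloor$ and
$$U_{ip}(t)=\boldsymbol\pi_p(t)^T\hat{\boldsymbol\Gamma}_p^{-1}\frac1{m'}\sum_{j=1}^{m'}\boldsymbol\pi_p(T_{ij})Y_{ij},\qquad A_{ip}=(U_{ip}-U_{i,p/2})^{(\nu)},$$
with $U_{i,1/2}=0$. Define $U^*_{iq}$ in the same way from the next $m'$ measurements. We treat three targets $\Theta$ together.

(a) For $\Theta=R^{(\nu,\nu')}$, let $B_{iq}=(U^*_{iq}-U^*_{i,q/2})^{(\nu')}$.

(b) For $\Theta(t)=\int R^{(\nu,0)}(t,s)\varphi(s)\,ds$, where $\int\varphi^2=1$, let $B_{iq}=\int\varphi\,(U^*_{iq}-U^*_{i,q/2})$.

(c) For $\Theta=\mu^{(\nu)}$, let $B_{iq}=1\{q=1\}$.

In cases (b) and (c) we put $\nu'=0$. For a finite set $S$ of pairs of levels, define
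$$W_{iS}(t,s)=\sum_{(p,q)\in S}A_{ip}(t)B_{iq}(s). \tag{2}$$
The estimate $\hat\Theta$ is built from clipped averages of the functions (2), with the retained pairs chosen from the data. Appendix A.1 gives the definition. The retained set need not be a rectangle, so a fine level in either argument can be combined with coarse levels only in the other.

Cases (a) and (c), applied to the second group, give $\hat R^{(\nu,\nu')}$, $\hat\mu^{(\nu)}$ and
$$\hat G^{(\nu,\nu')}=\hat R^{(\nu,\nu')}-\hat\mu^{(\nu)}\otimes\hat\mu^{(\nu')}.$$
Each order of derivative is estimated separately. Let $\hat G$ be the symmetrized estimate of order $(0,0)$, and let $(\check\lambda_k,\check\phi_k)$ be its $k$th eigenpair. If there are fewer than $k$ positive eigenvalues, take $(0,1)$. Apply case (b) to the third group with $\varphi=\check\phi_k$. The differentiated eigenequation, used in this way by Liu and Müller (2009), leads to
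$$\hat\phi_k^{(\nu)}(t)=\frac{\hat\Theta(t)-\hat\mu^{(\nu)}(t)\int\hat\mu\,\check\phi_k}{\max(\check\lambda_k,1/L)}. \tag{3}$$

### 2.3 Predicting the Derivative of a Trajectory

Consider a subject whose record consists of values $\mathbf y\in\mathbb R^M$ at times $\mathbf t\in[0,1]^M$. The best linear predictor of its $\nu$th derivative is
$$\widetilde X^{(\nu)}(t)=\mu^{(\nu)}(t)+G^{(\nu,0)}(t,\mathbf t)\,\boldsymbol\Sigma^{-1}\{\mathbf y-\mu(\mathbf t)\},\qquad \boldsymbol\Sigma=G(\mathbf t,\mathbf t)+\sigma^2\mathbf I. \tag{4}$$
For Gaussian data this is the conditional expectation. It is the target of Theorem 3 of Liu and Müller (2009), with the eigenfunction series summed.

Put $\hat\sigma^2=n^{-1}\sum_i\{Y_{i1}^2-\hat R(T_{i1},T_{i1})\}$. Let $\hat{\boldsymbol\Sigma}$ be $\hat G(\mathbf t,\mathbf t)+\hat\sigma^2\mathbf I$ with eigenvalues below $1/L$ raised to $1/L$. Substituting these estimates in (4) defines $\hat X^{(\nu)}$. No number of components has to be chosen.

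## 3. MINIMAX RATES OF CONVERGENCE

Let $\mathcal P=\mathcal P(\alpha,\beta,L)$ be the class of models (1) with the following properties.

(A1) The trajectories, times and errors are mutually independent. The times are i.i.d. with an unknown density $f$ such that $1/L\le f\le L$. The errors are i.i.d. with mean zero, $\sigma^2\ge1/L$ and $E\varepsilon^4\le L$.

(A2) Every finite linear combination $Z$ of values of $X-\mu$ satisfies $EZ^4\le L(EZ^2)^2$.

(A3) $\|\mu\|_\alpha\le L$ and $\|G\|_{\alpha,\beta}\le L$.

No continuity of $f$ is assumed. Gaussian processes satisfy (A2) when $L\ge3$. The orders of smoothness and differentiation are restricted as follows.

(A4) $0\le\beta\le\alpha\le r$. The integers $0\le\nu'\le\nu$ satisfy $\alpha+\beta\ge2(\nu+\delta)$ for some $\delta>0$. Either $\nu'=0$ or $\nu'<\beta$.

The estimators depend on $L$, $r$ and $\delta$, but not on $\alpha$ or $\beta$. Constants implied by $\lesssim$ may depend on all five quantities, and on $k$ and $M$ where these occur, but never on $n$ or $m$. All statements hold for $n\ge n_0$ and every $m\ge2$, with $n_0$ independent of $m$. The lower bounds require $L\ge L_0$, where $L_0$ depends only on $\alpha$, $\beta$ and, in Theorem 2, on $k$.

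Define
$$\gamma_1=\frac{\alpha-\nu}{2\alpha+1},\qquad \gamma_2=\frac{\alpha+\beta-\nu-\nu'}{2\alpha+2\beta+2},$$
$$\rho_\nu=\frac1{\sqrt n}+\Big(\frac{\log n}{nm}\Big)^{\gamma_1},\qquad 
\rho^*_{\nu\nu'}=\begin{cases}\{\log n/(nm^2)\}^{\gamma_2},&\gamma_2\ne\gamma_1,\\[2pt] (nm^2)^{-\gamma_2}\log n,&\gamma_2=\gamma_1.\end{cases}$$
The difference $\gamma_2-\gamma_1$ has the sign of
$$(2\nu+1)(2\beta+1)-(2\nu'+1)(2\alpha+1). \tag{5}$$
We call the case $\gamma_1=\gamma_2$ *critical*.

**Theorem 1.** *Under (A4),*
$$\sup_{\mathcal P}E\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|_\infty\lesssim\rho_\nu,\qquad 
\sup_{\mathcal P}E\|\hat G^{(\nu,\nu')}-G^{(\nu,\nu')}\|_\infty\lesssim\rho_\nu+\rho^*_{\nu\nu'}. \tag{6}$$
*If $L\ge L_0$, the reverse inequalities hold for arbitrary estimators.*

The bivariate term $\rho^*$ is absent for derivatives of eigenfunctions. Let $\mathcal P_k$ consist of the models in $\mathcal P$ with $\inf_{j\ne k}|\lambda_j-\lambda_k|\ge1/L$.

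**Theorem 2.** *Under (A4), for fixed $k$ and $\nu\ge1$,*
$$\sup_{\mathcal P_k}E\min_\pm\|\hat\phi_k^{(\nu)}\pm\phi_k^{(\nu)}\|_\infty\lesssim\rho_\nu. \tag{7}$$
*If $L\ge L_0$, the reverse inequality holds for arbitrary estimators.*

The bivariate term returns for the predictor, even when only one given record is of interest.

**Theorem 3.** *Under (A4), for fixed $M\ge1$,*
$$\sup_{\mathcal P}E\sup_{\mathbf t\in[0,1]^M,\ \mathbf y\in\mathbb R^M}\frac{\|\hat X^{(\nu)}-\widetilde X^{(\nu)}\|_\infty}{1+|\mathbf y|}\lesssim\rho_\nu+\rho^*_{\nu0}. \tag{8}$$
*If $L\ge L_0$, then for every fixed record $(\mathbf t,\mathbf y)$,*
$$\inf_{\check X}\sup_{\mathcal P}E\|\check X-\widetilde X^{(\nu)}\|_\infty\gtrsim\rho_\nu+\rho^*_{\nu0}. \tag{9}$$
*The infimum is over all estimators. In (9), the constant and $n_0$ may depend on the record.*

All lower bounds already hold for Gaussian data with uniform times and known error variance. Because the supremum over records in (8) is inside the expectation, the bound also covers subjects that belong to the sample.

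The theorems give a rate for the normal approximation used in pointwise inference. Put
$$\omega(t)=G^{(\nu,\nu)}(t,t)-G^{(\nu,0)}(t,\mathbf t)\boldsymbol\Sigma^{-1}G^{(\nu,0)}(t,\mathbf t)^T,$$
and let $\hat\omega(t)$ be the larger of its plug-in estimate and $1/L$.

**Corollary 1.** *Assume (A1)–(A4) with $1\le\nu<\beta$, and let trajectories and errors be Gaussian. Consider a new subject, independent of the sample, with a fixed number of measurements and mean square derivative $X^{(\nu)}$. Whenever $\omega(t)\ge1/L$,*
$$\sup_x\Big|P\Big\{\frac{\hat X^{(\nu)}(t)-X^{(\nu)}(t)}{\hat\omega(t)^{1/2}}\le x\ \Big|\ \mathbf t,\mathbf y\Big\}-\Phi(x)\Big|\lesssim(1+|\mathbf y|)(\rho_\nu+\rho^*_{\nu\nu}),$$
*where $\Phi$ is the standard normal distribution function.*

## 4. SPECIAL CASES AND COMPARISONS

**Sparse designs.** For bounded $m$, Theorem 3 and (5) give the following minimax rates for the predicted derivative:
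$$\begin{cases}(\log n/n)^{(\alpha-\nu)/(2\alpha+1)},&(2\nu+1)(2\beta+1)>2\alpha+1,\\ n^{-(\alpha-\nu)/(2\alpha+1)}\log n,&(2\nu+1)(2\beta+1)=2\alpha+1,\\ (\log n/n)^{(\alpha+\beta-\nu)/(2\alpha+2\beta+2)},&(2\nu+1)(2\beta+1)<2\alpha+1.\end{cases}$$
Suppose instead that the numbers of measurements $N_i$ are i.i.d. and independent of everything else, with $P(N_i\ge2)>0$. The upper bounds for $m=2$ then hold in probability. To see this, condition on the $N_i$ and keep two measurements from each subject who has them.

The counterpart of the five derivatives assumed by Liu and Müller (2009) is $\alpha=5$, $\beta=0$. Table 1 compares the results.

*Table 1: Uniform rates for first derivatives, with $\alpha=5$ and bounded $m$. The last three columns are minimax.*

| Target | Liu and Müller | $\beta=0$ | $\beta=4/3$ | $\beta>4/3$ |
|---|---|---|---|---|
| $\mu'$ | $n^{-1/3}$ | $(\log n/n)^{4/11}$ | $(\log n/n)^{4/11}$ | $(\log n/n)^{4/11}$ |
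| $G^{(1,0)}$ | $n^{-2/7}$ | $(\log n/n)^{1/3}$ | $n^{-4/11}\log n$ | $(\log n/n)^{4/11}$ |
| $\phi_k'$ | $n^{-1/4}$ | $(\log n/n)^{4/11}$ | $(\log n/n)^{4/11}$ | $(\log n/n)^{4/11}$ |
| $\widetilde X'$ | no rate | $(\log n/n)^{1/3}$ | $n^{-4/11}\log n$ | $(\log n/n)^{4/11}$ |

The bounds displayed in the arXiv version of Dai et al. (2018) have the stochastic terms of undifferentiated smoothers, and would give $(\log n/n)^{2/5}$ for $\mu'$. By Theorem 1, this order cannot hold uniformly over $\mathcal P$ for bounded $m$ unless $\alpha\ge7$. We therefore do not use it as a benchmark.

**Smooth trajectories.** Let $\beta=\alpha>\nu$. If $\nu\ge1$, then $\rho^*_{\nu0}\lesssim\rho_\nu$. For every $m$, the surface $G^{(\nu,0)}$ and the predictor (4) can thus be estimated at the same uniform rate as $\mu^{(\nu)}$.

The covariance $G^{(\nu,\nu)}$ of the derivative process is always critical when $\beta=\alpha$, and so is $G$ itself. With $\gamma=\gamma_1$, the minimax rate passes through three regimes:

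- it is $(nm^2)^{-\gamma}\log n$ up to $m\asymp(\log n)^{(1-\gamma)/\gamma}$;
- it is then $\{\log n/(nm)\}^\gamma$ up to $m\asymp n^{1/(2\gamma)-1}\log n$;
- it is $n^{-1/2}$ for larger $m$.

For $\alpha=\beta=2$ and bounded $m$, the optimal uniform rate for $G$ is $n^{-2/5}\log n$. The familiar rate $(\log n/n)^{1/3}$ of bivariate local linear smoothing is optimal for $\alpha=2$, $\beta=0$.

## 5. CONCLUSIONS AND DISCUSSION

Differentiation magnifies errors at fine levels in one argument of the covariance. With enough joint smoothness, the dominant errors pair these levels with coarse levels in the other argument, and the problem is univariate. With little joint smoothness, they are fine in both arguments. In the critical case, about $\log n$ pairs of levels contribute equally, and the lower bound shows that their contributions can add up at one point.

Our results keep the eigenfunction index $k$ and the length $M$ of the record fixed. They do not cover mixed derivatives with $\nu'\ge\max(\beta,1)$, or dependent observation times. The selection rule contains a constant that the proof only requires to be large enough. We have not studied its calibration or the performance of the method in finite samples.

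## APPENDIX

### A.1 Clipping and selection algorithm

If $m>n^{(2r+1)/\delta}$, discard measurements until this inequality fails. Since $\gamma_1,\gamma_2\ge\delta/(2r+1)$, all rates are of order $n^{-1/2}$ both before and after doing so. We may therefore assume $\log(nm)\asymp\log n$. Put
$$J=(nm/\log n)^{1/(2\nu+2\delta+1)},\qquad p_0=(\log n)^{1/(2\delta)},\qquad S_0=\{(p,q):p,q\le p_0\}.$$
Let $J_S$ be the largest level that occurs in $S$. A *staircase* is a finite set of pairs of levels that is closed under decreasing either coordinate.

*Step 1.* For $v,x>0$, define $\mathcal M(S,v,x)$ as follows. In each argument, take $r$ equispaced interior nodes in every cell of level $J_S$. At each pair of nodes, clip $W_{iS}$ to $[-v\sqrt{n/x},\,v\sqrt{n/x}]$ and average over the group. Interpolate these averages by an element of $V_{J_S}\otimes V_{J_S}$. For empty $S$, put $\mathcal M=0$.

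*Step 2.* With $u_p=p^{-\delta}+p^{\nu+1/2}m^{-1/2}$, compute
$$\hat\Theta_0=\sum_{(p,q)\in S_0}\mathcal M\big(\{(p,q)\},\,u_pu_q,\,\log(2pq)\big).$$

*Step 3.* Let $\mathcal S$ be the family of staircases $\Lambda\supseteq S_0$ with $J_\Lambda\le J$. It is closed under intersection. Counting the boundary paths of staircases gives $|\mathcal S|\le4J^2$. For $\Lambda\in\mathcal S$, put
$$v(\Lambda)=\frac1{\sqrt{\log n}}+\frac{J_\Lambda^{\nu+1/2}}{\sqrt m}+\frac1m\Big(\sum_{(p,q)\in\Lambda}p^{2\nu+1}q^{2\nu'+1}\Big)^{1/2},\qquad w(\Lambda)=v(\Lambda)\sqrt{\frac{\log n}n}.$$
The last term of $v(\Lambda)$ is omitted in cases (b) and (c). Compute $\hat\Theta_\Lambda=\hat\Theta_0+\mathcal M(\Lambda\setminus S_0,v(\Lambda),\log n)$.

*Step 4.* Let $C_0$ be a sufficiently large constant, depending only on $L,r,\delta$. Choose $\hat\Lambda\in\mathcal S$ to minimize $\Delta(\Lambda)+2C_0w(\Lambda)$, where
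$$\Delta(\Lambda)=\max_{\Lambda'\in\mathcal S}\big\{\|\hat\Theta_{\Lambda'}-\hat\Theta_{\Lambda\cap\Lambda'}\|_\infty-2C_0w(\Lambda')\big\}_+.$$
The estimate $\hat\Theta$ is $\hat\Theta_{\hat\Lambda}$ clipped to $[-L-L^2,L+L^2]$. This interval contains the range of $\Theta$.

### A.2 Auxiliary results

Write $\|\cdot\|_f$ for the norm of $L^2(f)$ or $L^2(f\otimes f)$, and $\|Z\|_{(j)}=(E|Z|^j)^{1/j}$. Let $P_p$ be the orthogonal projection of $L^2(f)$ onto $V_p$, so that
$$P_pg=\boldsymbol\pi_p^T\boldsymbol\Gamma_p^{-1}\int\boldsymbol\pi_p\,gf,\qquad \boldsymbol\Gamma_p=\int\boldsymbol\pi_p\boldsymbol\pi_p^Tf.$$
Put $D_p=P_p-P_{p/2}$, with $P_{1/2}=0$. The $D_p$ are orthogonal projections with mutually orthogonal ranges.

The matrix $\boldsymbol\Gamma_p$ is block diagonal, with eigenvalues in $[1/L,L]$. Hence $P_p$ acts on each cell separately and is uniformly bounded in the supremum norm. It also reproduces polynomials of degree less than $r$. Subtracting a Taylor polynomial and applying Markov's inequality for polynomials gives, for $0\le a\le r$,
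$$\|(D_pg)^{(j)}\|_\infty\lesssim p^{j-a}\|g\|_a\quad(j\ge0),\qquad \|(g-P_pg)^{(j)}\|_\infty\lesssim p^{j-a}\|g\|_a\quad(j\le a^-). \tag{10}$$

Since $\|\mu\|_\beta\le\|\mu\|_\alpha$, we have $\|R\|_{\alpha,\beta}\le L+L^2$. Let $\ell_1,\ell_2$ be linear combinations of integrals and derivative evaluations, with $|\ell_1g|\le c_1\|g\|_\alpha$ and $|\ell_2g|\le c_2\|g\|_\beta$. Then
$$|(\ell_1\otimes\ell_2)R|=|(\ell_2\otimes\ell_1)R|\le(L+L^2)c_1c_2. \tag{11}$$
Indeed, for $\ell\in\mathcal L_\alpha$ the function $s\mapsto\ell R(\cdot,s)$ has $\beta$-norm at most $L+L^2$. Consequently $t\mapsto\ell_2R(t,\cdot)$ has $\alpha$-norm at most $(L+L^2)c_2$.

Define $\Theta_S=\sum_{(p,q)\in S}\{(D_p\otimes D_q)R\}^{(\nu,\nu')}$ in case (a). In case (b), integrate this function against $\varphi$ in its second argument. In case (c), put $\Theta_S=\sum_{(p,1)\in S}(D_p\mu)^{(\nu)}$. Let
$$\mathcal B(\Lambda)=\sup_{\Lambda'}\|\Theta_{\Lambda'\setminus\Lambda}\|_\infty,$$
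where the supremum is over all staircases.

**Lemma 1.** *For every staircase, $\|\Theta-\Theta_\Lambda\|_\infty\le\mathcal B(\Lambda)$. If $\Lambda$ is symmetric and $\kappa_p$ is the least level $q$ with $(p,q)\notin\Lambda$, then*
$$\mathcal B(\Lambda)\lesssim\sum_{p:\ \kappa_p\le p}p^{\nu-\alpha}\kappa_p^{\nu'-\beta}. \tag{12}$$

*Proof.* Case (c) follows from (10), and case (b) from case (a). In case (a), write
$$P_p\otimes P_p-I=(P_p-I)\otimes P_p+I\otimes(P_p-I),$$
apply this to $R$, and differentiate. By (10) and (11), the first term is $O(p^{\nu-\alpha})$. The second is $O(p^{\nu'-\beta})$ if $\nu'<\beta$. If $\nu'=\beta=0$, it tends to zero by uniform continuity of $R^{(\nu,0)}$. Letting $\Lambda'$ run through increasing squares proves the first claim.

Now let $S=\Lambda'\setminus\Lambda$. For fixed $p$, the levels $q\le p$ with $(p,q)\in S$, if there are any, are consecutive and begin at $\kappa_p$. Summing over them gives
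$$\Big\|\sum_q(D_qg)^{(\nu')}\Big\|_\infty\lesssim\kappa_p^{\nu'-\beta}\|g\|_\beta.$$
This follows from a geometric series if $\nu'<\beta$, and from telescoping if $\nu'=\beta=0$. By (11), these pairs contribute $O(p^{\nu-\alpha}\kappa_p^{\nu'-\beta})$.

If $\nu=\nu'$, the pairs with $p<q$ are treated symmetrically. If $\nu>\nu'$, each such pair has $p\ge\kappa_q$, and by (11) it contributes at most a multiple of
$$p^{\nu-\beta}q^{\nu'-\alpha}\le q^{\nu-\alpha}\kappa_q^{\nu'-\beta}(p/q)^{\nu-\nu'}.$$
Summing over $p<q$ and then over $q$ proves (12). ∎

Put $e_p=\{p\log n/(nm)\}^{1/2}$. The definition of $J$ ensures that
$$p^\nu e_p\le p^{-\delta}\quad(p\le J),\qquad e_J\log^2n\lesssim1. \tag{13}$$
Each entry of $\boldsymbol\pi_p(T)\boldsymbol\pi_p(T)^T$ is $O(p)$ and has second moment $O(p)$. Raising eigenvalues to $1/L$ is a projection, in the Frobenius norm, onto a convex set that contains the true block. Bernstein's inequality and a union bound therefore give an event $\Omega$ of probability at least $1-1/n$ on which
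$$\|\hat{\boldsymbol\Gamma}_p^{-1}-\boldsymbol\Gamma_p^{-1}\|_{\rm op}\lesssim e_p\qquad\text{for all }p\le J.$$
This event depends only on the first group. In the next lemma, expectations are conditional on the first group and on $\varphi$, and we drop the subject index.

**Lemma 2.** *On $\Omega$, uniformly in $(t,s)$, for $J_S\le J$, $p,q\le J$ and $\Lambda\in\mathcal S$,*
$$|EW_S-\Theta_S|\lesssim J_S^\nu e_{J_S},\qquad \|W_{\{(p,q)\}}\|_{(2)}\lesssim u_pu_q,\qquad \|W_{\Lambda\setminus S_0}\|_{(2)}\lesssim v(\Lambda).$$
*The constants depend only on $L,r,\delta$.*

*Proof.* Write $A_p(t)=m'^{-1}\sum_ja_p(T_j)Y_j$ and $a_p=a_p^0+a_p^1$, where $a_p^0$ is obtained by replacing the estimated Gram matrices with the true ones. Then $\int a_p^0gf=(D_pg)^{(\nu)}(t)$, so $a_p^0$ lies in the range of $D_p$. Both parts are supported on an interval of length at most $2/p$, and
$$|a_p^0|\lesssim p^{\nu+1},\qquad |a_p^1|\lesssim p^{\nu+1}e_p.$$
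Define $b_q=b_q^0+b_q^1$ from $B_q$ in the same way. In case (a) the same bounds hold with $\nu'$ in place of $\nu$. In case (b), $b_q^0=D_q(\varphi/f)$, so that $\sum_q\|b_q^0\|_f^2\lesssim1$, and $\|b_q^1\|_f\lesssim e_q$.

Let $\bar A_p^j=\int a_p^jXf$ for $j=0,1$, and $\bar A_p=\bar A_p^0+\bar A_p^1=E(A_p\mid X)$. By (10) and (11),
$$E(\bar A_p^0)^2\lesssim p^{2\nu-\alpha-\beta}\le p^{-2\delta}.$$
Assumption (A2) extends to integrals of $X-\mu$ by Fatou's lemma, and it implies $\sup_xEX(x)^4\lesssim1$. Hence
$$\|\bar A_p^0\|_{(4)}\lesssim p^{-\delta},\qquad \|\bar A_p^1\|_{(4)}\lesssim p^\nu e_p\le p^{-\delta}. \tag{14}$$
The same bounds hold for $\bar B_q^0$ and $\bar B_q^1$. In case (c), these are defined as $B_q$ and $0$.

The two halves of a subject's measurements are independent given $X$. Therefore $EW_S=\sum_SE\bar A_p\bar B_q$, whereas $\Theta_S=\sum_SE\bar A_p^0\bar B_q^0$. The difference is at most a multiple of $\sum_S(p^\nu e_pq^{-\delta}+p^{-\delta}q^\nu e_q)$. This proves the first claim.

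For the second moments, put $\xi_p=A_p-\bar A_p$ and $\zeta_q=B_q-\bar B_q$, and expand $A_pB_q$ into four terms. By (14),
$$\|\bar A_p\bar B_q\|_{(2)}\lesssim(pq)^{-\delta}.$$
The sum of these bounds outside $S_0$ is $O(p_0^{-\delta})=O\{(\log n)^{-1/2}\}$. Next,
$$E(\xi_p\bar B_q)^2\le\frac1{m'}\int a_p(x)^2\,E\big[\{X(x)^2+\sigma^2\}\bar B_q^2\big]f(x)\,dx\lesssim\frac{p^{2\nu+1}q^{-2\delta}}m.$$
The term $\bar A_p\zeta_q$ satisfies the same bound with $p$ and $q$ interchanged. By Minkowski's inequality, the sums of these two terms over $S$ have norm $O(J_S^{\nu+1/2}m^{-1/2})$.

The last term vanishes in case (c). Otherwise, put $h=\sum_Sa_p\otimes b_q$. Given $X$, the variable $\sum_S\xi_p\zeta_q$ is the average of $m'^2$ doubly centered versions of $Y_jY_lh(T_j,T_l)$. These are conditionally uncorrelated, and centering does not increase second moments. Thus
$$\Big\|\sum_S\xi_p\zeta_q\Big\|_{(2)}\lesssim\|h\|_f/m.$$
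The products $a_p^0\otimes b_q^0$ are orthogonal in $L^2(f\otimes f)$. Every other product in $h$ carries an additional factor $O(e_J)$, and there are $O(\log^2n)$ of them. By (13),
$$\|h\|_f^2\lesssim\sum_Sp^{2\nu+1}q^{2\nu'+1}\quad\text{in case (a)},\qquad \|h\|_f^2\lesssim J_S^{2\nu+1}\quad\text{in case (b)}.$$
This proves the third claim. For a single pair, $\|h\|_f=\|a_p\|_f\|b_q\|_f\lesssim(pq)^{\nu+1/2}$, and the four bounds add up to $O(u_pu_q)$. ∎

**Lemma 3.** *There is a constant $C$ such that, for every $\Lambda\in\mathcal S$,*
$$E\|\hat\Theta-\Theta\|_\infty\lesssim\mathcal B(\Lambda)+w(\Lambda)+(\log n)^C(nm)^{-1/2}.$$
*In case (b), $\varphi$ may depend on the first two groups, and $\mathcal B(\Lambda)$ is then replaced by its supremum over $\varphi$.*

*Proof.* We work conditionally, on $\Omega$. Suppose that $EW_S^2\lesssim v^2$. Clipping at $\tau=v\sqrt{n/x}$ changes the mean by at most $EW_S^2/\tau\lesssim v\sqrt{x/n}$. By Bernstein's inequality, the clipped average differs from its mean by $O(v\sqrt{y/n}+\tau y/n)$, except with probability $2e^{-y}$. Interpolation is bounded in the supremum norm and reproduces $EW_S$. Hence, for every $y>0$,
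$$\|\mathcal M(S,v,x)-EW_S\|_\infty\lesssim\frac{v(x+y)}{\sqrt{nx}} \tag{15}$$
with probability at least $1-2r^2J_S^2e^{-y}$.

Integrate this tail bound for each pair in $S_0$. Together with Lemma 2, this gives
$$E\|\hat\Theta_0-\Theta_{S_0}\|_\infty\lesssim\sum_{S_0}u_pu_q\sqrt{\frac{\log(2pq)}n}+p_0^\nu e_{p_0}\lesssim\frac1{\sqrt n}+\frac{(\log n)^C}{\sqrt{nm}}. \tag{16}$$
Next take $x=\log n$ in (15), and let $y$ be a large multiple of $\log n$. Both $J$ and $|\mathcal S|$ are polynomial in $n$, and $J_{\Lambda'}^\nu e_{J_{\Lambda'}}\le w(\Lambda')$. For $C_0$ large enough, we thus have with probability at least $1-1/n$
$$\|\hat\Theta_{\Lambda'}-\hat\Theta_0-\Theta_{\Lambda'\setminus S_0}\|_\infty\le C_0w(\Lambda')\qquad\text{for all }\Lambda'\in\mathcal S. \tag{17}$$

Since $w$ is increasing, (17) implies $\Delta(\Lambda)\le\mathcal B(\Lambda)$. Compare $\hat\Theta_{\hat\Lambda}$ and $\hat\Theta_\Lambda$ with $\hat\Theta_{\Lambda\cap\hat\Lambda}$. The definition of $\hat\Lambda$ gives
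$$\|\hat\Theta_{\hat\Lambda}-\hat\Theta_\Lambda\|_\infty\le\Delta(\Lambda)+2C_0w(\hat\Lambda)+\Delta(\hat\Lambda)+2C_0w(\Lambda)\le2\mathcal B(\Lambda)+4C_0w(\Lambda).$$
By (17) and Lemma 1,
$$\|\hat\Theta_\Lambda-\Theta\|_\infty\le\|\hat\Theta_0-\Theta_{S_0}\|_\infty+C_0w(\Lambda)+\mathcal B(\Lambda).$$
The final clipping does not increase the error, and it makes the contribution of the exceptional events $O(1/n)$. The claim follows from (16), because $w(\Lambda)\ge n^{-1/2}$. ∎

### A.3 Proofs

Put
$$J_1=\Big(\frac{nm}{\log n}\Big)^{1/(2\alpha+1)},\qquad \mathcal N=\begin{cases}nm^2/\log n,&\gamma_1\ne\gamma_2,\\ nm^2,&\gamma_1=\gamma_2,\end{cases}\qquad J_2=\mathcal N^{1/(2\alpha+2\beta+2)}.$$
Since $\alpha\ge\nu+\delta$, we have $J_1\le J$. For real $p>0$, define $q(p)$ by $p^{2\alpha+1}q(p)^{2\beta+1}=\mathcal N$, and let
$$z(p)=p^{\nu-\alpha}q(p)^{\nu'-\beta}=\mathcal N^{-1/2}p^{\nu+1/2}q(p)^{\nu'+1/2}. \tag{18}$$
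The function $z$ is a multiple of a power of $p$. By (5), it is constant exactly in the critical case. As $q(J_2)=J_2$ and $q(J_1)\ge1$,
$$z(J_2)=\mathcal N^{-\gamma_2},\qquad z(J_1)\le J_1^{\nu-\alpha}\le\rho_\nu. \tag{19}$$

For the lower bounds we use two standard results (Tsybakov 2009, Theorems 2.2 and 2.5). Suppose that the targets under laws $Q_0,\dots,Q_N$ are pairwise at least $\eta$ apart. Then the minimax risk is at least a constant multiple of $\eta$ in either of the following cases:

- $N=1$ and $\mathrm{KL}(Q_1,Q_0)$ is bounded;
- $N\ge2$ and $\max_j\mathrm{KL}(Q_j,Q_0)\le(\log N)/10$.

In all constructions, $f=1$ and the errors are standard normal. The smoothness norms are bounded independently of $n$ and $m$, so the models belong to $\mathcal P$ when $L\ge L_0$.

**Proof of Theorem 1.** *Upper bounds.* The last term in Lemma 3 is $O(\rho_\nu)$ because $\gamma_1<1/2$. In cases (b) and (c), take $\Lambda=\{p,q\le J_1\}$, which belongs to $\mathcal S$ for large $n$. Then $w(\Lambda)\lesssim\rho_\nu$, and (12) gives $\mathcal B(\Lambda)\lesssim J_1^{\nu-\alpha}$. Hence
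$$E\|\hat\Theta-\Theta\|_\infty\lesssim\rho_\nu\qquad\text{in cases (b) and (c)}. \tag{20}$$

In case (a), take
$$\Lambda=\big\{(p,q):\ p\vee q\le J_1,\ \ (p\vee q)^{2\alpha+1}(p\wedge q)^{2\beta+1}\le\mathcal N\big\}.$$
This is a symmetric staircase and belongs to $\mathcal S$ for large $n$. If $\kappa_p\le p\le J_1$, then $\kappa_p>q(p)$ and $p>J_2$. Therefore (12) gives
$$\mathcal B(\Lambda)\lesssim J_1^{\nu-\alpha}+\sum_{J_2<p\le J_1}z(p). \tag{21}$$
Since $\nu\ge\nu'$,
$$\sum_\Lambda p^{2\nu+1}q^{2\nu'+1}\lesssim\sum_{p\le J_1}p^{2\nu+1}\min\{p,q(p)\}^{2\nu'+1}.$$
By (18), it follows that
$$w(\Lambda)\lesssim\rho_\nu+\Big(\frac{\mathcal N\log n}{nm^2}\Big)^{1/2}\Big\{z(J_2)^2+\sum_{J_2<p\le J_1}z(p)^2\Big\}^{1/2}. \tag{22}$$

Outside the critical case, the sums in (21) and (22) are geometric. By (19), both right sides are $O(\rho_\nu+\mathcal N^{-\gamma_2})$. In the critical case, each sum has $O(\log n)$ equal terms, and both right sides are $O(\rho_\nu+\mathcal N^{-\gamma_2}\log n)$. Lemma 3 now gives the rate $\rho_\nu+\rho^*_{\nu\nu'}$ for $\hat R^{(\nu,\nu')}$. The estimated means are bounded and satisfy (20), so (6) follows.

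*Lower bound of order $n^{-1/2}$.* Let $g_0,g_1$ be infinitely differentiable orthonormal functions with disjoint supports in $(0,1/3)$. Let $Z_0,Z_1$ be independent standard normal variables, and let $\theta\in\{0,n^{-1/2}\}$. For the mean, use
$$X=(\theta+Z_0)g_0. \tag{23}$$
For the covariance, use
$$X=2Z_0(g_0\cos\theta+g_1\sin\theta)+Z_1(g_1\cos\theta-g_0\sin\theta). \tag{24}$$
In both cases, the divergence is $O(n\theta^2)=O(1)$ even if the complete trajectories are observed. The means in (23) differ by $\theta g_0$. The covariances in (24) differ by $3\theta(g_0\otimes g_1+g_1\otimes g_0)+O(\theta^2)$, and this expansion may be differentiated. The targets are thus at least a multiple of $n^{-1/2}$ apart.

This settles the case $m>n^{(2r+1)/\delta}$, so from now on $\log(nm)\asymp\log n$.

*Lower bound of order $J_1^{\nu-\alpha}$.* Let $\psi$ and $\chi$ be infinitely differentiable and supported in $(-1,1)$, with $\psi(x)=x^\nu/\nu!$ and $\chi(x)=x^{\nu'}/\nu'!$ near zero. Choose $N\asymp J_1$ points $x_j$ such that the functions
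$$h_j(t)=cJ_1^{-\alpha}\psi\{J_1(t-x_j)\}$$
have disjoint supports in $(2/3,1)$. Put $h_0=0$. For the mean and the covariance, respectively, use
$$X=h_j\qquad\text{and}\qquad X=2Z_0(g_0+h_j). \tag{25}$$
Revealing $Z_0$ for each subject can only increase the divergence. The divergence from hypothesis $0$ is therefore $O(nm\int h_j^2)=O(c^2\log n)$, which is below $(\log N)/10$ for small $c$. Evaluate the targets at $t=x_j$ and at a fixed $s$ with $g_0^{(\nu')}(s)\ne0$. They are separated by a multiple of $J_1^{\nu-\alpha}$.

*Lower bound of order $\rho^*_{\nu\nu'}$.* Put $p_l=2^lJ_2$ and $q_l=q(p_l)$. Outside the critical case, use only $l=0$. In the critical case, use all $l\ge0$ with $q_l\ge J_2^{1/2}$. Let $H$ be the number of indices used, so that $H=1$ or $H\asymp\log n$, respectively. In either case,
$$\sum_lz(p_l)\asymp\rho^*_{\nu\nu'},\qquad nm^2H/\mathcal N\asymp\log n. \tag{26}$$
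Note also that $p_l\ge q_l$ and $q_l/q_{l+1}\ge2$.

Fix $s_0\in[0,1]$ and a closed interval in $[0,1]$ that does not contain it. Place $N\asymp J_2$ points $x_j$ in this interval, spaced $2/J_2$ apart. Define
$$\psi_{lj}(t)=\psi\{p_l(t-x_j)\},\qquad \chi_l(t)=\chi\{q_l(t-s_0)\},$$
and, for $0<c\le1$,
$$\begin{aligned}G_0&=\sum_{j,l}p_l^{-\alpha-\beta}\,\psi_{lj}\otimes\psi_{lj}+\sum_lq_l^{-\alpha-\beta}\,\chi_l\otimes\chi_l,\\ G_j&=G_0+c\sum_lp_l^{-\alpha}q_l^{-\beta}\,(\psi_{lj}\otimes\chi_l+\chi_l\otimes\psi_{lj}),\qquad j=1,\dots,N.\end{aligned} \tag{27}$$
Because $p_l\ge q_l$ and $\alpha\ge\beta$, we have $p_l^{-\alpha}q_l^{-\beta}\le(p_lq_l)^{-(\alpha+\beta)/2}$. The coefficient matrix of each pair $(\psi_{lj},\chi_l)$ is therefore nonnegative definite, and every $G_j$ is a covariance. Under hypothesis $j$, let $X$ be Gaussian with covariance $G_j$ and a constant mean that does not depend on $j$.

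To check smoothness, we first show that, for every $\ell\in\mathcal L_\alpha$,
$$\sum_{j,l}p_l^{-\alpha}|\ell\psi_{lj}|+\sum_lq_l^{-\alpha}|\ell\chi_l|\lesssim1. \tag{28}$$
The functional $\ell$ involves at most two points, so at most two values of $j$ contribute. There are three possibilities.

- If $\ell$ evaluates a derivative, its order is less than $\alpha$, and the sum over $l$ is bounded by a geometric series.
- If $\ell$ is a difference quotient with gap $d$ and $\vartheta=\alpha-\alpha^-<1$, the sum is at most a multiple of $\sum_l\min\{(p_ld)^{1-\vartheta},(p_ld)^{-\vartheta}\}$, which is bounded.
- If $\ell$ is a difference quotient and $\alpha$ is an integer, then $p_l^{-\alpha}\ell\psi_{lj}$ is, up to sign, the average of $\psi^{(\alpha)}\{p_l(t-x_j)\}$ over an interval that does not depend on $l$. Since $\alpha>\nu$, the function $\psi^{(\alpha)}$ vanishes near zero as well as outside $(-1,1)$. At each $t$, only a bounded number of these terms are nonzero.

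The same arguments apply to $\chi_l$, which proves (28). We also have $\|\psi_{lj}\|_\beta\lesssim p_l^\beta$, $\|\chi_l\|_\beta\lesssim q_l^\beta$ and $p_l^{-\alpha}q_l^{-\beta}\le q_l^{-\alpha}p_l^{-\beta}$. Applying $\ell\otimes\ell'$ to (27) term by term now gives $\|G_j\|_{\alpha,\beta}\lesssim1$.

We next bound the divergence. Consider two normal laws with equal means and covariance matrices $\mathbf C_0,\mathbf C_1\ge\mathbf I$, and put $\mathbf D=\mathbf C_1-\mathbf C_0$. The sum of their two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\mathbf C_0^{-1}\mathbf D\mathbf C_1^{-1}\mathbf D)\le\tfrac12\operatorname{tr}(\mathbf D^2).$$
For large $n$, the supports of $\psi_{lj}$ and $\chi_l$ are disjoint, so $G_j-G_0$ vanishes on the diagonal. Averaging over the times gives
$$\mathrm{KL}(Q_j,Q_0)\le\tfrac12\,nm^2\iint(G_j-G_0)^2.$$
Now $|\int\psi_{lj}\psi_{l'j}|\lesssim2^{-|l-l'|/2}(p_lp_{l'})^{-1/2}$ and $|\int\chi_l\chi_{l'}|\lesssim(q_lq_{l'})^{-1/2}$. Since $p_l^{2\alpha+1}q_l^{2\beta+1}=\mathcal N$, it follows that $\iint(G_j-G_0)^2\lesssim c^2H/\mathcal N$. By (26), the divergence is $O(c^2\log n)$, and so is below $(\log N)/10$ for small $c$.

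Finally, for $j\ge1$ and $j'\ne j$,
$$(G_j-G_{j'})^{(\nu,\nu')}(x_j,s_0)=c\sum_lz(p_l)\asymp\rho^*_{\nu\nu'}. \tag{29}$$
The three lower bounds together prove the theorem. ∎

**Proof of Theorem 2.** Let $\epsilon=\|\hat G-G\|_\infty$. For $\nu\ge1$,
$$\frac{\alpha+\beta}{2\alpha+2\beta+2}\ge\frac\alpha{2\alpha+2}>\frac{\alpha-\nu}{2\alpha+1}.$$
Theorem 1 therefore gives
$$E\epsilon\lesssim\rho_0+\rho^*_{00}\lesssim\rho_\nu. \tag{30}$$
On $\mathcal P_k$ we have $\lambda_k\ge1/L$. Weyl's inequality gives $|\check\lambda_k-\lambda_k|\le\epsilon$. If $\epsilon\le1/(2L)$, then $\check\lambda_k$ is at least $1/(2L)$ away from the rest of the spectrum of $G$. Moreover, the $L^2$ norm of $(G-\check\lambda_k)\check\phi_k$ is at most $\epsilon$. For a suitable sign of $\phi_k$, it follows that
$$\Big\{\int(\check\phi_k-\phi_k)^2\Big\}^{1/2}\lesssim\epsilon.$$
For larger $\epsilon$ this inequality is trivial.

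Compare (3) with $\phi_k^{(\nu)}(t)=\lambda_k^{-1}\int G^{(\nu,0)}(t,s)\phi_k(s)\,ds$. As all factors are bounded,
$$\|\hat\phi_k^{(\nu)}-\phi_k^{(\nu)}\|_\infty\lesssim\|\hat\Theta-\Theta\|_\infty+\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|_\infty+\|\hat\mu-\mu\|_\infty+\epsilon,$$
where $\Theta$ is the target of case (b) with $\varphi=\check\phi_k$. Now (7) follows from (20) and (30).

For the lower bound, use (24) and the second process in (25). Add to each an independent smooth Gaussian process of rank $k-1$, supported in $(1/3,2/3)$, with eigenvalues $5,\dots,k+3$. This does not increase the divergences. The $k$th eigenvalue is $4+o(1)$ and is separated from the others by at least $1/2$. The corresponding eigenfunctions are
$$g_0\cos\theta+g_1\sin\theta\qquad\text{and}\qquad(g_0+h_j)\Big/\Big(1+\int h_j^2\Big)^{1/2}.$$
For either choice of sign, their $\nu$th derivatives are separated by multiples of $n^{-1/2}$ and $J_1^{\nu-\alpha}$, respectively. ∎

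**Proof of Theorem 3.** The variables $Y_{i1}^2-R(T_{i1},T_{i1})$ are independent, with mean $\sigma^2$ and bounded variance. Hence
$$E|\hat\sigma^2-\sigma^2|\lesssim n^{-1/2}+E\|\hat R-R\|_\infty\lesssim\rho_0+\rho^*_{00}.$$
Both $\boldsymbol\Sigma$ and $\hat{\boldsymbol\Sigma}$ are at least $\mathbf I/L$, and raising eigenvalues does not increase the Frobenius error. Simultaneously for all $\mathbf t$, we obtain
$$\|\hat{\boldsymbol\Sigma}^{-1}-\boldsymbol\Sigma^{-1}\|_{\rm op}\le L^2M\big(\|\hat G-G\|_\infty+|\hat\sigma^2-\sigma^2|\big).$$
The estimated means and covariances are bounded by construction. Replacing the factors of (4) one at a time therefore bounds the inner supremum in (8) by a multiple of
$$\|\hat\mu^{(\nu)}-\mu^{(\nu)}\|_\infty+\|\hat\mu-\mu\|_\infty+\|\hat G^{(\nu,0)}-G^{(\nu,0)}\|_\infty+\|\hat G-G\|_\infty+|\hat\sigma^2-\sigma^2|.$$
Theorem 1, together with (30) when $\nu\ge1$, proves (8).

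For (9), fix the record. Under (23),
$$\widetilde X=g_0\,\frac{\theta+g_0(\mathbf t)^T\mathbf y}{1+|g_0(\mathbf t)|^2},$$
which gives the lower bound $n^{-1/2}$. Under the first model in (25), $\widetilde X=h_j$, which gives $J_1^{\nu-\alpha}$.

It remains to obtain $\rho^*_{\nu0}$. Use (27) with $\nu'=0$, and take $s_0$ to be the first time of the record. Choose the interval for the $x_j$ so that it contains no time of the record. Let $\mathbf e$ be the indicator vector of the coordinates of $\mathbf t$ that equal $s_0$. Choose the constant mean $\mu\in\{0,1\}$ so that $|\mathbf e^T(\mathbf y-\mu\mathbf 1)|\ge1/2$.

For large $n$, we have $\psi_{lj}(\mathbf t)=0$ and $\chi_l(\mathbf t)=\mathbf e$ for all $l$ and $j$. Thus $\boldsymbol\Sigma$ is the same under all hypotheses, and it tends to $\mathbf I$. As in (29), the values of $\widetilde X^{(\nu)}(x_j)$ under hypotheses $j$ and $j'$ differ by
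$$c\sum_lz(p_l)\,\big|\mathbf e^T\boldsymbol\Sigma^{-1}(\mathbf y-\mu\mathbf 1)\big|\gtrsim\rho^*_{\nu0}.$$
The divergence bound for (27) is unchanged, and (9) follows. ∎

**Proof of Corollary 1.** Given the sample and the record, $X^{(\nu)}(t)$ is normal with mean $\widetilde X^{(\nu)}(t)$ and variance $\omega(t)$. The conditional probability of the event in question is thus
$$\Phi\Big[\frac{x\,\hat\omega(t)^{1/2}-\hat X^{(\nu)}(t)+\widetilde X^{(\nu)}(t)}{\omega(t)^{1/2}}\Big].$$
Both variances are at least $1/L$. Uniformly in $x$, this differs from $\Phi(x)$ by at most a multiple of $|\hat X^{(\nu)}(t)-\widetilde X^{(\nu)}(t)|+|\hat\omega(t)-\omega(t)|$. Take expectations over the sample. Theorems 1 and 3 and the above bound for $\hat{\boldsymbol\Sigma}^{-1}$ give the result, since $\rho^*_{\nu0}\lesssim\rho^*_{\nu\nu}$. ∎
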